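# On relation between interaction, cross-world independence, and identification of natural indirect effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** The natural indirect effect (NIE) can be identified by assuming cross-world independence, individual-level exclusion restrictions, or the absence of an interaction. Complete identification criteria exist for the first two kinds of assumption, while the third has produced only scattered sufficient conditions. This article gives a necessary and sufficient criterion for any combination of the three. It covers any number of exposures and finite-valued intermediate variables, any graph of unmeasured confounding, and any path-specific effect, and it comes with an explicit identification formula. The recanting witness and recanting district criteria are special cases. We obtain the weakest structural relaxation of isolation that identifies the NIE, and testable conditions that identify the NIE with time-varying confounders under independent errors. We then determine what the separable indirect effect (SIE) means under verifiable assumptions alone. With $K$ serial mediators, a nonzero SIE implies that one of $(K+1)!$ individual mechanisms occurs. Only one of these is the mediating chain, and none can be omitted. Finally, a network of any size with sufficiently weak links is experimentally indistinguishable from a population in which nothing is mediated in anyone.

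# 1. INTRODUCTION

Mediation analysis asks how much of the effect of an exposure on an outcome is transmitted by a mediator. The natural indirect effect (NIE) [1, 2] answers this question through nested counterfactuals, which no experiment reveals directly. The interventional indirect effect (IIE) [3] and the separable indirect effect (SIE) [4, 5] avoid nested counterfactuals. However, Miles [6] showed that the IIE can be nonzero when no individual has both an effect of the exposure on the mediator and an effect of the mediator on the outcome. A measure that vanishes in this situation is said to satisfy the mediation null criterion.

Chen and Lin [7] showed that the SIE also fails this criterion under its verifiable assumptions, although it satisfies the criterion when the exposure components are isolated in every individual. For settings with intermediate confounders, they identified the NIE under a no-interaction assumption. They concluded that interpretability must be traded against falsifiability, and they asked for less restrictive assumptions and for a more flexible criterion that the SIE could meet.

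Only part of the range of possible assumptions is understood. For assumptions expressed by a graph, identification is characterized by the recanting witness criterion [8], the recanting district criterion [9], and their extensions [10, 11]. A graph cannot express the absence of an interaction. For such assumptions the known results, to our knowledge, are sufficient conditions in particular models. They exclude exposure-mediator interaction [7, 12], confounder-mediator interaction [13], or both [14]. Recent work on intermediate confounding has instead developed sharp bounds [15] or assumed a baseline marker of the counterfactual mediator [16].

This study addresses two questions: (a) Exactly which combinations of independence, exclusion, and no-interaction assumptions identify a natural or path-specific effect? (b) What does a separable effect reveal about individuals when none of these assumptions is made? Section 2 answers the first question in Theorem 1, our main result. Section 3 applies it to separable effects and intermediate confounders. Section 4 answers the second question, Section 5 translates the results into a practical framework, and Section 6 discusses their limits. All proofs are in the Supplementary Material that follows the references.

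# 2. IDENTIFICATION UNDER STRUCTURAL ASSUMPTIONS

## 2.1 Notations and review of causal models

Number the variables $1,\dots,n$ in temporal order. The last is a real-valued outcome $Y$ with at least two possible values. Each other variable is an *exposure* (possibly an exposure component) or an *intermediate variable* (a mediator or an intermediate confounder). It has a finite support $\Omega_i$ with at least two values, one of which is chosen as a reference and labelled $0$. The intermediate variables and $Y$ are the *responses*, and $J$ denotes the set of responses.

An individual is described by response functions $(f_j)_{j\in J}$, where $f_j(x)$ is the value of variable $j$ when the earlier variables are set to their values in $x$. A population is a distribution of individuals under which every $f_Y(x)$ is integrable. We work within a stratum of baseline confounders and disregard sets of individuals of probability zero.

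The *experimental laws* are the joint distributions of $(f_j(x))_{j\in J}$, one for each $x$. They describe trials that record each response just before overwriting it, and they determine the result of every static or dynamic intervention. The finest fully randomized causally interpretable structured tree graph (FFRCISTG) model makes the $f_j(x)$ mutually independent for each $x$ [4]. With randomized exposures and positivity, the experimental laws are then products of observed conditional distributions. We call a quantity *identified* if it is the same in all populations that satisfy the assumptions and have the same experimental laws.

Independence across worlds is specified by an undirected graph $B$ on $J$.

**Assumption 1. (Cross-world independence)** The response functions of two disjoint sets of responses are independent whenever no edge of $B$ joins the sets.

An edge of $B$ allows an unmeasured common cause. An empty $B$ gives the nonparametric structural equation model with independent errors (NPSEM-IE). A complete $B$ assumes nothing. The *districts* of a set $U$ of variables are the connected components of $B$ restricted to $U\cap J$.

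A *route* is an increasing sequence $q=(j,\dots,Y)$ whose inner terms are intermediate variables. A *path* is a route that starts at an exposure. A path intervention $\alpha$ assigns to every path a value of its exposure [10]. For a route $q$ starting at $j$, define

$$X_q=\begin{cases}\alpha(q)&\text{if } j \text{ is an exposure},\\ f_j\big((X_{(i,q)})_{i<j}\big)&\text{if } j\in J,\end{cases}\qquad\qquad Y(\alpha)=X_{(Y)}.$$

If $\alpha$ is $0$ on the paths through a mediator $M$ and $1$ on the others, then $Y(\alpha)=Y(1,M(0))$ and $\mathrm{NIE}=E\{Y(1)\}-E\{Y(\alpha)\}$. Path-specific effects are likewise differences between some $E\{Y(\alpha)\}$ and an experimental mean. It therefore suffices to study $E\{Y(\alpha)\}$.

## 2.2 Structural assumptions

The *mixed differences* of a function $h$ in a set $S$ of variables are the quantities

$$\sum_{R\subseteq S}(-1)^{|S\setminus R|}\,h(x'_R,x_{-R}),\qquad\text{for all } x,x'.$$

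In a given individual, a nonempty set $S$ *acts jointly* on $Y$ if $f_Y$ has a nonzero mixed difference in $S$. It acts jointly on an intermediate variable $j$ if the indicator $1\{f_j=m\}$ has one for some $m$. For a single variable this is a direct effect, and for two variables it is an additive interaction. If $S$ acts jointly, so does each nonempty subset.

A *pattern* is a nonempty collection of statements of the form "$S$ acts jointly on $j$."

**Assumption 2. (Structural assumption)** No individual exhibits any pattern in a given list of forbidden patterns.

The list is arbitrary. It can express missing arrows, isolation of exposure components, and the absence of interactions of any order. It can also express statements such as "the individuals in whom $A$ affects $L$ have no $L$-$M$ interaction on $Y$."

A *diagram* $H$ is a directed graph on a set of variables containing $Y$, in which edges point forward in time, no edge enters an exposure, and every vertex other than $Y$ has a child. We use three further terms:

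- An individual *carries* $H$ if every nonempty parent set $\mathrm{pa}_H(j)$ acts jointly on $j$.
- $H$ is *permitted* if no forbidden pattern has $S\subseteq \mathrm{pa}_H(j)$ for all of its statements. We take $\mathrm{pa}_H(j)=\emptyset$ for $j$ outside $H$.
- $H$ is a *tree* if every vertex other than $Y$ has exactly one child.

Under Assumption 2, every carried diagram is permitted. A diagram contained in a permitted diagram is also permitted. Each exposure in a tree has one path to $Y$, so $\alpha$ gives it one value.

## 2.3 When is a natural effect identified?

The answer depends on two combinatorial conditions.

**Condition 1.** If two paths have the same first edge and their union is permitted, then $\alpha$ gives them the same value.

**Condition 2.** Suppose two permitted trees have the same vertex set $U$, and the children of each vertex in the two trees lie in the same district of $U$. Then $\alpha$ gives each exposure the same value in both trees.

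To state the identification formula, let $H$ be a diagram with vertex set $U$. An edge $i\to j$ uses the *port* $(i,D)$, where $D$ is the district of $U$ containing $j$. Let $W(H)$ be the set of ports used by $H$, which determines $U$. Let $\mathcal W$ be the collection of port sets of permitted diagrams. Fix $W\in\mathcal W$ and a port $(e,D)\in W$ with $e$ an exposure. We show that, under Conditions 1 and 2, all paths that begin through this port in permitted diagrams with port set $W$ receive one value $a^W_{e,D}$.

For $R\subseteq W$, exposure values $a=(a_{e,D})$, and values $m$ of the intermediate variables in $U$, define a setting $x^D$ for each district. If $(i,D)\in R$, let $x^D_i$ be $m_i$ for an intermediate variable and $a_{i,D}$ for an exposure. Otherwise let $x^D_i=0$. Write $\phi_j(x)=1\{f_j(x)=m_j\}$ and $\phi_Y=f_Y$, and put

$$Q_W(R,a)=\sum_m\ \prod_{D}E\Big\{\prod_{j\in D}\phi_j(x^D)\Big\}.$$

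Each expectation involves a single setting, so $Q_W$ is determined by the experimental laws.

**Formula 1.**

$$E\{Y(\alpha)\}=\sum_{W\in\mathcal W}\ \sum_{R\subseteq W}(-1)^{|W\setminus R|}\,Q_W(R,a^W).$$

> **Theorem 1.** *Under Assumptions 1 and 2, $E\{Y(\alpha)\}$ is identified if and only if Conditions 1 and 2 hold, and it is then given by Formula 1. If either condition fails, there are two populations that satisfy the assumptions and have identical experimental laws, in which $Y(\alpha)$ equals two different constants. When $B$ is complete or empty, the conditions remain necessary if the FFRCISTG and positivity are also assumed.*

The proof is in Supplementary Material A. Condition 1 says that a recanting witness matters only when its two counterfactual versions can meet in an interaction. Condition 2 reflects a different obstacle: an experiment can show that a variable influences a district without showing which member receives that influence. The smallest example is the pair of trees $A\to M\to Y$ and $A\to Y\leftarrow M$, one representing mediation and the other interaction.

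Sufficiency rests on an expansion of $Y(\alpha)$ with one term for each diagram. For one mediator, the terms containing the exposure correspond to VanderWeele's four-way decomposition [17]; see [18] for a decomposition with two mediators. Necessity uses parity constructions, a device familiar from graphical identification theory [9].

Suppose that only the arrows missing from a directed acyclic graph (DAG) are forbidden. For empty $B$, Condition 2 is vacuous and Condition 1 is the recanting witness criterion [8]. For general $B$, the two conditions give the recanting district criterion [9]. For complete $B$, they require all paths of the DAG from one exposure to share a value, as in the single-world result of [10].

Once interactions can be forbidden, many more effects are identified. For complete $B$, Condition 2 implies Condition 1, and the criterion becomes: *permitted trees on the same vertices must agree on the exposure values.* Consider a single binary exposure $A$. Let $\mathrm{CDE}_R$ be its average effect when the intermediate variables outside $R$ are held at $0$. Let $\mathcal S$ consist of the sets $S$ of intermediate variables for which a permitted tree on $\{A,Y\}\cup S$ gives $A$ the value $1$. Formula 1 then reduces to a signed sum of controlled direct effects.

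**Formula 2.**

$$E\{Y(\alpha)\}-E\{Y(0)\}=\sum_{S\in\mathcal S}\ \sum_{R\subseteq S}(-1)^{|S\setminus R|}\,\mathrm{CDE}_R.$$

# 3. CAUSAL MEDIATION ANALYSIS WITH AND WITHOUT INTERMEDIATE CONFOUNDERS

The corollaries in this section and the next are proved in Supplementary Material B.

## 3.1 How much isolation do separable effects need?

Let the exposure have components $A_Y$ and $A_M$, with response functions $f_M(a_Y,a_M)$ and $f_Y(a_Y,a_M,m)$. The SIE is the effect of $A_M$ when $A_Y=1$. Individual-level isolation states that $A_M$ never affects $Y$ directly and that $A_Y$ never affects $M$. It implies $\mathrm{SIE}=\mathrm{NIE}$ [5, 7]. Theorem 1 shows how far it can be relaxed.

> **Corollary 1.** *Let $B$ be complete, and let the diagram $A_M\to M\to Y\leftarrow A_Y$ be permitted. The NIE is identified if and only if neither $A_M\to Y\leftarrow M$ nor $A_Y\to M\to Y$ is permitted. In that case*
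> $$\mathrm{NIE}=\mathrm{SIE}-E\{f_Y(1,1,0)-f_Y(1,0,0)\}.$$

Thus $A_M$ may affect $Y$ directly, provided that it does not interact with $M$. Likewise, $A_Y$ may affect $M$ in individuals whose outcome does not respond to $M$. The last term vanishes when $A_M$ has no direct effect at the population level, and the SIE then satisfies the mediation null criterion.

## 3.2 The NIE with one intermediate confounder

Let the variables be $A,L,M,Y$, and let TE denote the total effect.

> **Corollary 2.** *(a) Let $B$ be complete, and let the paths $A\to M\to Y$ and $A\to L\to M\to Y$ be permitted. The NIE is identified if and only if neither $A\to Y\leftarrow M$ nor $A\to L\to Y\leftarrow M$ is permitted. It then equals $\mathrm{TE}-\mathrm{CDE}_{\{L\}}$.*
>
> *(b) Let $B$ be arbitrary, and suppose that nothing is forbidden except possibly the $A$-$M$ and $L$-$M$ interactions on $Y$. The NIE is identified if and only if the $L$-$M$ interaction is forbidden and, in addition, either the $A$-$M$ interaction is forbidden or $Y$ has no neighbor in $B$.*

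The expression in (a) is the formula of Chen and Lin [7], who derived it from a conditional-mean version of the assumption of Robins [12]. Part (a) shows that it has no structural alternative: without cross-world independence, every identifying structural assumption that allows both mediating paths leads to this formula. In (b), sufficiency for empty $B$ is due to Tchetgen Tchetgen and VanderWeele [13].

## 3.3 The NIE with time-varying confounders

Under the NPSEM-IE, interactions need only be absent on average.

> **Proposition 1.** *Let $B$ be empty, let every forbidden pattern be a single statement, and let Condition 1 hold. Formula 1 remains valid if each prohibition with $|S|\ge2$ is weakened to the requirement that the mixed differences in $S$ vanish for all probabilities $P\{f_j(x)=m\}$, or for $E\{f_Y(x)\}$ when $j=Y$.*

These weaker requirements are restrictions on observed regressions. Now consider the sequence $A_1,L_1,M_1,\dots,A_K,L_K,M_K,Y$ and the NIE through $(M_1,\dots,M_K)$. Its failure to be identified motivated the longitudinal IIE [19].

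> **Corollary 3.** *Let $B$ be empty, and let every forbidden pattern be a single statement with $|S|\ge2$. The longitudinal NIE is identified if and only if, for each response $L_t$ and for $Y$, every interaction of an earlier confounder with another earlier confounder or mediator is forbidden. These interactions need only be absent from the conditional probabilities of the $L_t$ and from the conditional mean of $Y$.*

All arrows may be present, including those from mediators to later confounders. The mediator models are unrestricted. Exposures may interact with a confounder or with the mediators, and mediators may interact with one another.

# 4. MEDIATIONAL INTERPRETATION AND FALSIFIABILITY

## 4.1 Are the identifying assumptions falsifiable?

The cross-world independence that the NPSEM-IE adds to the FFRCISTG cannot be refuted by experiments. The structural assumptions that can replace it behave differently.

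> **Corollary 4.** *Let $B$ be complete, and suppose that a structural assumption identifies the NIE through $M$ without forcing it to be zero. Then it implies that all mixed differences of $E\{f_Y(x)\}$ vanish in some set containing an exposure and $M$. In particular, the assumption is experimentally falsifiable.*

## 4.2 Which null criterion does the SIE satisfy?

We now drop Assumptions 1 and 2. The *population FFRCISTG* of a DAG $G$ states that, for every $x$, the $f_j(x)$ are independent with laws $p_j(\cdot\mid x_{\mathrm{pa}_G(j)})$ [5, 7]. It restricts only the experimental laws, so it is verifiable. Consider the serial graph

$$A_M\to M_1\to\cdots\to M_K\to Y\leftarrow A_Y .$$

There are $(K+1)!$ trees on $\{A_M,M_1,\dots,M_K,Y\}$, because each vertex other than $Y$ chooses one later vertex as its child.

> **Theorem 2.** *Under the population FFRCISTG of the serial graph, the SIE is zero if no individual carries any of these $(K+1)!$ trees. No tree can be omitted from this statement: for each of them, the model contains a population with nonzero SIE in which no individual carries any of the others.*

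For $K=1$, a nonzero SIE therefore establishes mediation or exposure-mediator interaction in some individuals. The positive part of this case parallels Miles's result for the IIE [6], and the failure of the mediation null criterion is Theorem 2 of [7]. For general $K$, a nonzero SIE establishes that in some individuals $A_M$ and all $K$ mediators lead to the outcome, with an interaction wherever two branches meet. The mediating chain is only one such arrangement.

## 4.3 Does measuring more variables establish mediation?

A richer network imposes more verifiable restrictions, and one might hope that these eventually exclude every explanation other than mediation. They need not. Let $Y$ have finite support. We say that $p_j$ has *strength at most* $\eta$ if

$$p_j(v\mid x)=r_j(v)\{1+\eta\,h_j(v,x)\},$$

where $r_j$ is a probability distribution and $h_j$ is a convex combination of products $g(v)\prod_{i\in \mathrm{pa}_G(j)}b_i(x_i)$ with $|g|\le1$, $|b_i|\le1$, and $\sum_v r_j(v)g(v)=0$. Every conditional law close enough to a fixed positive distribution has this form.

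> **Theorem 3.** *Let $G$ be a DAG of any size in which each response is adjacent to at most $\Delta$ other responses, where $\Delta\ge1$. Let every $p_j$ have strength at most $1/(6\Delta+3)$. Then some population has exactly the experimental laws $\prod_jp_j$, although no individual has a variable that is both affected by an earlier variable and affecting a later one. For the serial graph, strength at most $3-2\sqrt2$ suffices.*

Theorems 2 and 3 are proved in Supplementary Material C. The bounds do not depend on the number of variables. To achieve this we use Shearer's extremal distribution for the Lovász local lemma [20, 21].

For a response with one binary parent, take $r_j$ to be the average of its two conditional laws. The strength is then at most $(\rho-1)/(\rho+1)$, where $\rho$ is the largest ratio $p_j(v\mid x)/p_j(v\mid x')$. Theorem 3 thus covers binary chains of any length whose risk ratios lie between $1/\sqrt2$ and $\sqrt2$. At such laws, every experimentally determined measure that satisfies the mediation null criterion must be zero, and no assumption that yields a nonzero NIE can be confirmed by experiments.

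Some restriction on strength is necessary. If two consecutive links have risk differences whose absolute values sum to more than one, some individuals must have both links.

# 5. INTEGRATED FRAMEWORK FOR PRACTICAL ANALYSIS

Theorem 1 suggests the following procedure.

1. Specify the effect of interest through $\alpha$.
2. Join two responses in $B$ unless their cross-world independence can be defended.
3. List the direct effects and interactions believed to be absent, and test the mean restrictions they imply.
4. Check Conditions 1 and 2. If both hold, use Formula 1. Otherwise, the offending pair of paths or trees shows where a further assumption is needed.

Consider the example discussed in [3, 7], with prenatal care $A$, smoking $L$, preeclampsia $M$, and preterm birth $Y$. Table 1 gives the possibilities under Corollary 2(b).

| Interactions on $Y$ assumed absent | $Y$ has a neighbor in $B$ | NIE |
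|---|---|---|
| $L$-$M$ and $A$-$M$ | Yes or no | $\mathrm{TE}-\mathrm{CDE}_{\{L\}}$ |
| $L$-$M$ only | No | Equal to the IIE |
| $L$-$M$ only | Yes | Not identified |
| $A$-$M$ only, or neither | Yes or no | Not identified |

**Table 1.** Identification of the NIE with one intermediate confounder.

The first question is whether smoking and preeclampsia interact in causing preterm birth. Suppose they do not, but that prenatal care may modify the effect of preeclampsia. An unmeasured common cause of smoking and preeclampsia is then harmless. An unmeasured common cause of smoking and preterm birth destroys identification of the NIE, although the IIE remains identified in either case [3, 7].

# 6. DISCUSSION

In this article, we characterize the combinations of cross-world independence, exclusion, and no-interaction assumptions that identify natural and path-specific effects. The results also make the trade-off described by Chen and Lin [7] precise. Structural assumptions can replace cross-world independence, and every such replacement that allows a nonzero NIE is falsifiable. When links are weak, however, experiments cannot confirm that any mediation occurs. With verifiable assumptions alone, the serial SIE retains the weaker interpretation given in Theorem 2.

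Several limits should be noted. Theorem 1 concerns finite-valued intermediate variables and identification throughout a model; special distributions may identify an effect even when the criterion fails. Monotonicity, parametric restrictions, and conditional-mean assumptions such as that of [7] lie outside the class for which we prove necessity. Interaction on an intermediate variable is defined through indicators, so for a variable with more than two levels its absence is stronger than additivity on one numerical scale. We do not claim that the constants in Theorem 3 are optimal. Efficient estimation of Formula 1 is left for future work.

# SUPPLEMENTARY MATERIAL

## A. Proofs of Theorem 1 and Proposition 1

### A.1 Expansion in diagrams

For a real function $h$, put $\delta_Sh(x)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}h(x_R,0)$. Möbius inversion gives $h=\sum_S\delta_Sh$. The term $\delta_Sh$ depends only on $x_S$, and it vanishes if $x_i=0$ for some $i\in S$. For an intermediate variable $j$, we have $\sum_{m_j}\phi_j=1$, so

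$$\sum_{m_j}\delta_S\phi_j=1\{S=\emptyset\}.\tag{A1}$$

Let $b$ assign a value $b_{ej}$ to each edge $e\to j$ of a diagram $H$ that leaves an exposure. Define the individual weight

$$w_H(b)=\sum_m\ \prod_{j\in H\cap J}\delta_{\mathrm{pa}_H(j)}\phi_j .$$

Here $m$ ranges over the values of the intermediate variables in $H$. Factor $j$ is evaluated at $m_i$ for each intermediate parent $i$ and at $b_{ej}$ for each exposure parent $e$. The weight is zero unless the individual carries $H$.

Under Condition 1, all paths of a permitted diagram $H$ that begin with $e\to j$ receive one value, which we denote by $\alpha^H_{ej}$.

**Lemma 1.** *Under Condition 1, every individual obeying Assumption 2 satisfies*

$$Y(\alpha)=\sum_{H\text{ permitted}}w_H(\alpha^H).$$

*Proof. Step 1.* Let the individual carry $H$, and let $i$ be an intermediate variable in $H$. We claim that $X_q$ has the same value for all routes $q$ of $H$ from $i$ to $Y$.

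Suppose $X_q\ne X_{q'}$. Both are values of $f_i$, so $f_i$ depends on some earlier variable $k$ with $X_{(k,q)}\ne X_{(k,q')}$. Repeat this argument until an exposure is reached. This produces two paths with different values of $\alpha$. They share an initial segment ending at $i$, each edge of which is a direct effect in this individual, and they continue along $q$ and $q'$ respectively.

In the union of these paths, each response up to and including $i$ has one parent, which affects it. Each later vertex has a subset of its parents in $H$. The individual therefore carries the union, so the union is permitted. This contradicts Condition 1. Denote the common value of the $X_q$ by $X_i^H$.

*Step 2.* Let $\mathcal H_t$ be the set of carried diagrams in which no vertex earlier than $t$ has a parent. For $H\in\mathcal H_t$, obtain $w_H^t$ from $w_H(\alpha^H)$ as follows: for each intermediate vertex $i<t$, omit its factor and its summation, and substitute $m_i=X_i^H$. We prove by downward induction on $t$ that

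$$Y(\alpha)=\sum_{H\in\mathcal H_t}w_H^t.\tag{A2}$$

For $t=n$, this is the expansion $f_Y=\sum_S\delta_Sf_Y$. Assume (A2) for $t+1$. If $t$ is an exposure, nothing changes. If $t$ is intermediate, the terms whose diagrams omit $t$ are unchanged.

Let $H\in\mathcal H_{t+1}$ contain the intermediate variable $t$, and choose a route $q$ of $H$ from $t$ to $Y$. Regard $w_H^{t+1}$ as a function $F$ of the value substituted for $m_t$. Then

$$w_H^{t+1}=F(X_q)=\sum_{S}\sum_{m_t}F(m_t)\,\delta_S\phi_t\big((X_{(i,q)})_{i\in S}\big).$$

A set $S$ contributes only if it is empty or acts jointly on $t$. For such a set, adding the edges from $S$ to $t$ gives a diagram $H'\in\mathcal H_t$. For $i\in S$, the value $X_{(i,q)}$ equals $X_i^{H'}$ if $i$ is intermediate and $\alpha^{H'}_{it}$ if $i$ is an exposure. The values already substituted are unchanged, because every route of $H$ is a route of $H'$. Hence the term indexed by $S$ is $w_{H'}^t$.

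Each $H'\in\mathcal H_t$ containing $t$ arises exactly once. Indeed, $S=\mathrm{pa}_{H'}(t)$, and $H$ is recovered by deleting the edges into $t$ and any vertices thereby left isolated. This proves (A2) for $t$. The case $t=1$ is the lemma. ∎

Now let $W$ be the port set of any diagram, with vertex set $U$. For $R\subseteq W$, use the settings $x^D$ of Section 2.3 to define

$$Y_W[R,a]=\sum_m\prod_D\prod_{j\in D}\phi_j(x^D).$$

In $w_H(a)$ below, an edge from an exposure $e$ into $D$ has the value $a_{e,D}$.

**Lemma 2.** *For every individual and every $a$,*

$$\sum_{R\subseteq W}(-1)^{|W\setminus R|}\,Y_W[R,a]=\sum_{H:\,W(H)=W}w_H(a).$$

*Proof.* Expand each $\phi_j$ as $\sum_{S_j}\delta_{S_j}\phi_j$, and draw edges from $S_j$ to $j$. A term vanishes if it has an edge from some $i$ into a district $D$ with $(i,D)\notin R$, because then $x_i^D=0$.

In a remaining term, sum out the intermediate vertices that have no directed route to $Y$, from latest to earliest. By (A1), the term vanishes unless all these vertices have no parents, in which case each contributes a factor of one. Thus $Y_W[R,a]$ is the sum of $w_H(a)$ over the diagrams within $U$ whose ports, taken relative to the districts of $U$, all lie in $R$.

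Möbius inversion retains the diagrams that use every port of $W$. These have vertex set $U$, and they are exactly the diagrams with $W(H)=W$. ∎

### A.2 Sufficiency

We first show that $a^W$ is well defined. Let $H$ and $H'$ be permitted diagrams, possibly equal, with port set $W$. Suppose they contain edges $e\to j$ and $e\to j'$ respectively, where $e$ is an exposure and $j,j'$ lie in one district $D$.

For each vertex $i\ne Y$, choose a port $(i,D_i)\in W$, with $D_e=D$. In each diagram keep just one edge from $i$ into $D_i$, choosing the specified edge when $i=e$. This gives two permitted trees to which Condition 2 applies. Hence $\alpha^H_{ej}=\alpha^{H'}_{ej'}$.

Group the terms of Lemma 1 by port set. Diagrams that are not permitted have weight zero, so Lemma 2 gives the individual-level identity

$$Y(\alpha)=\sum_{W\in\mathcal W}\sum_{R\subseteq W}(-1)^{|W\setminus R|}\,Y_W[R,a^W].$$

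By Assumption 1, the response functions of the different districts of $U$ are mutually independent. Therefore $E\{Y_W[R,a]\}=Q_W(R,a)$, which proves Formula 1.

For complete $B$ there is one district, so port sets correspond to vertex sets. With one binary exposure, the terms that contain $A$ and give it the value $0$ vanish. The terms without $A$ sum to $E\{Y(0)\}$, as the case $\alpha\equiv0$ shows. The remaining terms give Formula 2.

### A.3 Necessity

Code two outcome values as $\pm1$ by an affine change of scale, and let $s_Y$ be the identity. For each intermediate variable choose a surjection $s_j:\Omega_j\to\{\pm1\}$. Draw $V_j^{+}$ and $V_j^{-}$ uniformly from $s_j^{-1}(1)$ and $s_j^{-1}(-1)$, independently of each other and of everything else, and put $V_Y^\pm=\pm1$. The failing condition supplies an exposure $e$ and two conflicting values. Let $s_e:\Omega_e\to\{\pm1\}$ give these values opposite signs, and let $s_i\equiv1$ for the other exposures.

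Given a permitted diagram $H$ and random signs $\xi_j$, define the *parity population* on $H$. For $j\in H\cap J$, let $f_j(x)$ be $V_j^+$ or $V_j^-$, chosen so that

$$s_j(f_j(x))=\xi_j\prod_{i\in\mathrm{pa}_H(j)}s_i(x_i).$$

Responses outside $H$ are independent, uniformly distributed constants. Each $f_j$ depends only on its parents in $H$, so Assumption 2 holds. By recursive substitution, $Y(\alpha)$ is a product with one factor $\xi_j$ for each route of $H$ from a response $j$ to $Y$, and one factor $s_e(\alpha(P))$ for each path $P$ of $H$ from $e$.

*Failure of Condition 1.* Let $P$ and $P'$ be the offending paths, with common first edge $e\to j$. Their common vertices divide them into segments. Replace the segments of $P$ by those of $P'$ one at a time. The value of $\alpha$ changes at some step, so we may assume that the two paths separate once and rejoin once. Then $H=P\cup P'$ has exactly two paths from $e$ and two routes from $j$.

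Let $\xi_j$ be uniform, and set all other signs to $1$. In the parity population on $H$, we have $Y(\alpha)=-\xi_j^2=-1$. In the parity population on $H$ with $e$ deleted, $Y(\alpha)=1$. For every $x$, the sign of $f_j(x)$ is uniform and independent of the other responses in both populations, and the other response functions coincide. The experimental laws are therefore equal. Both populations have mutually independent response functions, so they satisfy Assumption 1.

*Failure of Condition 2.* Let $\tau$ and $\tau'$ be the offending trees on $U$. In each district of $U$, choose a spanning tree of $B$ and place independent uniform signs on its edges. Let $\xi_j$ be the product of the signs on the edges incident to $j$, with an empty product equal to $1$. Sets that are not adjacent in $B$ share no edge sign, so Assumption 1 holds. Within each district, $\xi$ is uniform on the sign vectors with product $1$.

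Compare the parity populations on $\tau$ and $\tau'$. For fixed $x$, the vectors $(s_j(f_j(x)))_{j\in D}$ are independent across districts. Each is uniform on the sign vectors with product

$$\prod_{i:\ \text{the child of } i\text{ lies in } D}s_i(x_i).$$

This product is the same for both trees, so the experimental laws agree. Each vertex of a tree has one route to $Y$, and $\prod_j\xi_j=1$. Hence $Y(\alpha)=s_e(\alpha(P))$, where $P$ is the path from $e$ in the tree. This is $1$ in one population and $-1$ in the other.

*Adding the FFRCISTG and positivity.* If $B$ is empty, only Condition 1 can fail. In its construction, let the signs other than $\xi_j$ be independent with mean $1/2$. The experimental laws still agree, and they are now products of positive laws. The two values of $E\{Y(\alpha)\}$ are $\pm2^{-k}$ for some integer $k$.

If $B$ is complete, a failure of Condition 1 yields a failure of Condition 2. To see this, form one tree by following $P$ at the vertices of $P$ and $P'$ elsewhere, and another by reversing the roles. It therefore suffices to modify the second construction. Mix each of its two populations in equal proportions with the parity population on $\tau$ in which $\xi_Y$ is reversed. In the first mixture, all signs are independent and uniform, so the $f_j(x)$ are independent with positive laws that do not depend on $x$. The second mixture has the same experimental laws, and the two values of $E\{Y(\alpha)\}$ differ by one. ∎

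### A.4 Proof of Proposition 1

In the proof of Lemma 1, sum over permitted rather than carried diagrams, and replace each function $\phi_j$ by its mean. Step 1 still applies to every permitted diagram. The edges of the traced initial segment are direct effects of the individual and so are not forbidden, and being permitted is now decided one vertex at a time.

In Step 2, average over $f_t$ before expanding. All other random quantities in the term are functions of earlier response functions, which are independent of $f_t$. The mean restrictions remove the forbidden parent sets. Thus (A2) holds with $E\{Y(\alpha)\mid (f_i)_{i<t}\}$ on the left, and

$$E\{Y(\alpha)\}=\sum_{H\text{ permitted}}E\{w_H(\alpha^H)\}.$$

By independence, every diagram that is not permitted has mean weight zero. The argument of A.2 therefore applies after taking expectations. ∎

## B. Proofs of the corollaries

**Corollary 1.** The trees $A_M\to M\to Y$ and $A_Y\to Y\leftarrow M$ are permitted. Each tree named in the corollary has the same vertices as one of these and gives its exposure the opposite value. Condition 2 proves necessity.

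Conversely, excluding $A_Y\to M\to Y$ gives the first equality below, and excluding $A_M\to Y\leftarrow M$ gives the second:

$$\begin{aligned}f_Y\big(1,1,f_M(0,0)\big)&=f_Y\big(1,1,f_M(1,0)\big)\\&=f_Y\big(1,0,f_M(1,0)\big)+f_Y(1,1,0)-f_Y(1,0,0).\end{aligned}$$

Subtract from $Y(1)$ and take expectations. ∎

**Corollary 2.** (a) Each named tree conflicts with the permitted path on the same vertices, which proves necessity. Conversely, consider a tree containing $A$ and $M$ in which the path from $A$ avoids $M$. It contains one of the two named trees. If these are excluded, a permitted tree gives $A$ the value $1$ exactly when it omits $M$, so Condition 2 holds. By Lemma 2, vertex sets without a permitted tree contribute zero. Formula 2 then gives

$$E\{Y(\alpha)\}-E\{Y(0)\}=\mathrm{CDE}_\emptyset+(\mathrm{CDE}_{\{L\}}-\mathrm{CDE}_\emptyset)=\mathrm{CDE}_{\{L\}}.$$

(b) The only distinct paths with a common first edge are $A\to L\to Y$ and $A\to L\to M\to Y$. Condition 1 therefore holds exactly when the $L$-$M$ interaction is forbidden. Suppose it is. If the $A$-$M$ interaction is also forbidden, part (a) applies. Otherwise there are three cases.

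- If $Y$ is adjacent to $M$ in $B$, the trees $A\to M\to Y$ and $A\to Y\leftarrow M$ violate Condition 2.
- If $Y$ is adjacent to $L$ in $B$, the trees $A\to L\to M\to Y$ and $A\to Y\leftarrow M\leftarrow L$ violate it.
- If $Y$ has no neighbor, two trees compared in Condition 2 have the same parents of $Y$. This parent set contains $A$, equals $\{L\}$, or equals $\{M\}$. In each case it determines whether the path from $A$ meets $M$, so Condition 2 holds.

In the last case, $E\{f_Y(1,l,m)\}=u(l)+v(m)$ for some functions $u$ and $v$. Both the NIE and the IIE equal $E\{v(M(1))-v(M(0))\}$, as stated in Table 1. ∎

**Corollary 3.** Only Condition 1 matters. Let two paths share their first edge, with $P$ avoiding all mediators and $P'$ meeting one. Let $j$ be their first common vertex after the last mediator on $P'$. Then $j$ is a confounder or $Y$. Its parent on $P$ is a confounder, and its parent on $P'$ is a different confounder or a mediator. Forbidding the listed interactions therefore ensures Condition 1.

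Conversely, suppose a listed pair is permitted at $j$. Use the following two sequences, extended by $j\to Y$ when $j\ne Y$:

- For $\{L_s,M_r\}$ with $s\le r$, use $(A_1,L_s,j)$ and $(A_1,L_s,M_r,j)$.
- For $\{L_s,M_r\}$ with $s>r$, use $(A_1,L_1,L_s,j)$ and $(A_1,L_1,M_r,j)$.
- For $\{L_s,L_r\}$ with $s<r$, use $(A_1,L_s,j)$ and $(A_1,L_s,M_s,L_r,j)$.

In each union only $j$ has two parents, so the union is permitted and Condition 1 fails. The final assertion follows from Proposition 1. ∎

**Corollary 4.** If $Y(1)\ne Y(1,M(0))$ for an individual, tracing the difference backward as in Step 1 of Lemma 1 yields a carried path through $M$. Hence some path through $M$ is permitted. Let $S$ be its set of vertices other than $Y$.

The tree in which every member of $S$ points to $Y$ gives the exposure the value $1$, whereas the path gives it $0$. By Condition 2, this tree is not permitted. Thus $S$ acts jointly on $Y$ in no individual, and all mixed differences of $E\{f_Y(x)\}$ in $S$ vanish. ∎

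## C. Proofs of Theorems 2 and 3

In this part, adjacency, connectedness, and components refer to the undirected graph that $G$ induces on $J$. For $T\subseteq J$, let $\bar T$ consist of $T$ and its neighbors, and let $c(T)$ be its number of components. Take $\eta=1/(6\Delta+3)$, or $\eta=3-2\sqrt2$ for the serial graph. The next lemma applies Shearer's construction [20, 21] to connected sets.

**Lemma 3.** *There is a random set $\Gamma\subseteq J$ such that every $T\subseteq J$ is a union of components of $\Gamma$ with probability exactly $\eta^{|T|}$.*

*Proof.* Put $Z(\Lambda)=\sum_{T\subseteq\Lambda}(-1)^{c(T)}\eta^{|T|}$ and $\pi(\Gamma)=\eta^{|\Gamma|}Z(J\setminus\bar\Gamma)$.

The sets having $T$ as a union of components are $T\cup T'$ with $T'\subseteq\Lambda=J\setminus\bar T$. Their total mass under $\pi$ is

$$\eta^{|T|}\sum_{T'\subseteq\Lambda}\ \sum_{T''\subseteq\Lambda\setminus\overline{T'}}(-1)^{c(T'')}\eta^{|T'|+|T''|}=\eta^{|T|}\sum_{V\subseteq\Lambda}\eta^{|V|}(1-1)^{c(V)}=\eta^{|T|}.$$

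The first equality holds because each component of $V=T'\cup T''$ belongs to one of the two sets. The case $T=\emptyset$ shows that $\pi$ has total mass one. It remains to prove $Z\ge0$.

Separating the component that contains a vertex $j\in\Lambda$ gives

$$Z(\Lambda)=Z(\Lambda\setminus\{j\})-\sum_{\substack{T\subseteq\Lambda\text{ connected}\\ j\in T}}\eta^{|T|}Z(\Lambda\setminus\bar T).\tag{C1}$$

For general $G$, let $s=1/(2\Delta+1)$, so that $\eta\le s(1-s)^{2\Delta}$. We show by induction on $|\Lambda|$ that $Z(\Lambda)\ge(1-s)Z(\Lambda\setminus\{j\})>0$.

Since $|\bar T\setminus\{j\}|\le\Delta|T|$, the induction hypothesis gives $Z(\Lambda\setminus\bar T)\le(1-s)^{-\Delta|T|}Z(\Lambda\setminus\{j\})$. The sum in (C1), divided by $Z(\Lambda\setminus\{j\})$, is therefore at most

$$\sum_T s^{|T|}(1-s)^{\Delta|T|}\le\sum_T s^{|T|}(1-s)^{|\bar T\setminus T|}\le s .$$

For the last inequality, retain each vertex independently with probability $s$. The summand is the probability that $T$ is the retained component of $j$. These events are disjoint, and each implies that $j$ is retained. This completes the induction.

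For the serial graph, $Z(\Lambda)$ is a product of values $z_\ell$ for intervals of $\ell$ vertices. Apply (C1) at an end vertex, with $z_0=z_{-1}=1$. This gives $z_\ell=z_{\ell-1}-\sum_{k=1}^{\ell}\eta^kz_{\ell-k-1}$, and hence

$$z_\ell=(1+\eta)z_{\ell-1}-2\eta z_{\ell-2}.$$

For $\eta=3-2\sqrt2$, the solution is $z_\ell=\lambda^\ell\{1+\ell(1-\lambda)\}$ with $\lambda=2-\sqrt2$, which is positive. ∎

**Lemma 4.** *Let every $p_j$ have strength at most $\eta$. For each connected $T\subseteq J$, choose a map $\sigma_T$ that sends every variable in $\bigcup_{j\in T}\mathrm{pa}_G(j)$ to a later member of $T$. Then there is a population with experimental laws $\prod_jp_j$ in which each individual has a set $\Gamma\subseteq J$ with two properties: $f_j$ is constant for $j\notin\Gamma$, and $f_j$ depends only on $\sigma_T^{-1}(j)$ for $j$ in a component $T$ of $\Gamma$.*

*Proof.* Draw $\Gamma$ as in Lemma 3. Independently for each $j$, draw one product $g_j\prod_ib_{ji}$ from the convex combination that defines $h_j$. Independently for each component $T$ of $\Gamma$, draw signs $(\xi_j)_{j\in T}$ uniformly subject to having product $1$.

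For $j$ in a component $T$, define

$$q_j(v\mid x)=r_j(v)\Big\{1+\xi_jg_j(v)\prod_{i\in\sigma_T^{-1}(j)}\ \prod_{k\in T:\ i\in\mathrm{pa}_G(k)}b_{ki}(x_i)\Big\}.$$

For $j\notin\Gamma$, put $q_j=r_j$. Each $q_j(\cdot\mid x)$ is a probability distribution. Let $f_j(x)$ be its quantile at a uniform random number that is independent across $j$ and common to all $x$. The stated dependence properties then hold.

The product of the $\xi_j$ over a nonempty proper subset of $T$ has mean zero, while the product over $T$ is one. In the product over $T$, each factor $b_{ki}$ with $k\in T$ occurs exactly once. Hence

$$P\{f_j(x)=v_j\text{ for all }j\mid\Gamma\}=\prod_jr_j(v_j)\prod_{T}\Big\{1+\prod_{j\in T}h_j(v_j,x)\Big\},$$

where $T$ ranges over the components of $\Gamma$. Expand the product over $T$ and average over $\Gamma$. By Lemma 3, the result is

$$\prod_jr_j(v_j)\sum_{T\subseteq J}\eta^{|T|}\prod_{j\in T}h_j(v_j,x)=\prod_jp_j(v_j\mid x).\qquad∎$$

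**Proof of Theorem 3.** In Lemma 4, let $\sigma_T$ send every variable to the last member of $T$. In an individual, only the last members of components of $\Gamma$ can be affected by other variables. Only parents in $G$ of members of $\Gamma$ can affect other variables. If the last member of a component had a child in $\Gamma$, that child would be a later member of the same component, which is impossible. No variable therefore plays both roles. ∎

**Proof of Theorem 2.** Take $B$ complete, and use $1$ as the reference value of $A_Y$. Let $\mathrm{CDE}_R$ be the effect of $A_M$ when $A_Y=1$ and the mediators outside $R$ are held at $0$. In the serial graph, holding any mediator fixed cuts the only path from $A_M$ to $Y$. The population FFRCISTG thus gives $\mathrm{CDE}_R=0$ unless $R$ contains all the mediators, in which case $\mathrm{CDE}_R=\mathrm{SIE}$. By Lemma 2,

$$\mathrm{SIE}=\sum_R(-1)^{K-|R|}\,\mathrm{CDE}_R=\sum_HE\{w_H(1)\},$$

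where $H$ ranges over the diagrams with vertex set $\{A_M,M_1,\dots,M_K,Y\}$. If the SIE is nonzero, a positive proportion of individuals carry such a diagram. Keeping one outgoing edge at each vertex other than $Y$ gives a carried tree on the same set.

For the second assertion, fix a tree $\tau$ on this set. Choose binary variables in which each link has conditional risks $(1\pm\eta)/2$ and $A_Y$ has no effect, where $\eta=3-2\sqrt2$. The strength is at most $\eta$, and $\mathrm{SIE}=\eta^{K+1}\ne0$.

Apply Lemma 4, letting $\sigma_J$ follow the edges of $\tau$ and send $A_Y$ to $Y$, and letting every other $\sigma_T$ follow the edges of $G$. An individual with $\Gamma=J$ can carry no tree on $\{A_M,M_1,\dots,M_K,Y\}$ other than $\tau$. An individual with $\Gamma\ne J$ has direct effects only along edges of $G$ and lacks at least one link of the chain. Such an individual carries no tree on this set. ∎
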